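# Time-Scale Separation for Trajectory Tracking in Minimax and Bilevel Problems with Convex Outer Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far single-loop gradient flows for nested optimization can move from the ideal outer gradient flow. We assume strongly convex or concave inner problems, a convex outer objective, and time scales that exceed a stability threshold by a fixed margin. Let $T$ be the horizon, $\mu_F\ge0$ the outer strong-convexity modulus, and $\Lambda=\min\{T,1/\mu_F\}$. For minimax and min–min–max problems, in unrestricted dimension and for $\Lambda$ above a constant, the worst-case tracking error has exact order $R\sqrt{\Lambda^{1-p}-1}$. Here $R$ measures the initial data and $p<1$ is an explicit function of the time scales. Hence every fixed separation allows polynomially growing error, and relative accuracy $\varepsilon\le1$ requires separation $\Theta(\sqrt{\log\Lambda}/\varepsilon)$. For the lifted-penalty bilevel flow, the upper bound holds up to the penalty bias. The same order of separation is necessary there for every penalty $\lambda\ge1$, provided the two inner time scales have a fixed ratio other than one.

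## 1 Introduction

Single-loop methods move an outer variable while auxiliary variables follow the inner solutions. Lee, Kwon and Kwon [1] analyze such dynamics in continuous time for three problems:

$$\min_x\max_z f(x,z),\tag{P1}$$

$$\min_x f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\tag{P2}$$

$$\min_x\min_y\max_z\ f(x,y)-g(x,z).\tag{P3}$$

In each case the dynamics is a descent–ascent flow on $\phi(x,y)-\psi(x,z)$, with inner time scales $\delta$ and $\eta$. For (P2) this uses the lifted penalty of [2]. The flow stands in for the ideal flow $\dot w=-\nabla F(w)$ of the outer objective $F$.

| Problem | $\phi$ | $\psi$ | $F$ |
|---|---|---|---|
| Minimax | absent | $-f$ | $\max_z f$ |
| Bilevel | $f+\lambda g$ | $\lambda g$ | $f(x,y^*(x))$ |
| Min–min–max | $f$ | $g$ | $\min_y f-\min_z g$ |

*Table 1: The three problems in a common form.*

For (P2), Appendix G of [1] bounds the distance between the two trajectories. Apart from the penalty bias, the bound for large $\delta,\eta$ has order $e^{L_FT}\sqrt T(\delta^{-1/2}+\eta^{-1/2})$ when $F$ is $L_F$-smooth. When $F$ is $\mu_F$-strongly convex, it has order $\mu_F^{-1/2}(\delta^{-1/2}+\eta^{-1/2})$, uniformly in time. Accuracy $\varepsilon$ at all times is thus guaranteed by a separation of order $1/(\mu_F\varepsilon^2)$. We ask how far this can be improved, and whether convexity alone gives a uniform bound.

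For convex $F$, fixed inner constants and bounded initial data, we show that a separation of order $\sqrt{\log\Lambda}/\varepsilon$ suffices, up to the bias, where $\Lambda=\min\{T,1/\mu_F\}$. For large $\Lambda$ and unrestricted dimension, this order is necessary for (P1) and (P3). It is also necessary for (P2) when $\eta/\delta\ne1$ is fixed.

For (P1) and (P3) we determine the worst-case error at every separation covered by Assumption 3.1 below. For example, at the minimax threshold of [1], the worst-case error over convex objectives grows like $T^{(3-\sqrt5)/6}$.

**Related Work.** The closest results are Theorems G.1 and G.3 of [1], which come without lower bounds. The separation needed for stationarity or local convergence is studied in [3, 4, 5]. Singular perturbation theory gives errors of first order in the inverse separation, on fixed horizons or for contracting reduced dynamics [6, 7]. Our subject is the sharp joint dependence on separation, horizon and curvature.

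Descent with perturbed directions is studied in [8, 9] through convergence rates. In our setting the perturbation has memory and must be produced by actual inner variables. Our exponent $p$ has the form of the classical Kantorovich cosine. A factor $\sqrt{\log}$ of the condition number appears in the path length of gradient flow on quadratics [10].

The proofs use the value-plus-gap Lyapunov functions of [1], time-weighted energies as in [11], Nash's twisting device [12], and smooth convex interpolation [13, 14].

## 2 Preliminaries

Let $\Phi(x)=\min_y\phi(x,y)-\min_z\psi(x,z)$. For (P1), every term involving $y$ is omitted.

**Assumption 2.1.** The functions $\phi,\psi$ are $C^1$, and there are constants $\mu_y,\mu_z,C_y,C_z>0$ such that for every $x$:

1. $\phi(x,\cdot)$ is $\mu_y$-strongly convex and $\psi(x,\cdot)$ is $\mu_z$-strongly convex.
2. $\nabla_x\phi(x,\cdot)$ is $\mu_yC_y$-Lipschitz and $\nabla_x\psi(x,\cdot)$ is $\mu_zC_z$-Lipschitz.

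**Assumption 2.2.** The function $F$ is $C^1$, is $\mu_F$-strongly convex with $\mu_F\ge0$, and has a minimizer $x^*$. Along the trajectory, $\|\nabla\Phi-\nabla F\|\le\zeta$.

For (P1) and (P3), $\zeta=0$. For (P2), suppose $g(x,\cdot)$ is $\mu$-strongly convex, $f(x,\cdot)$ is $\rho_f$-weakly convex, and $\nabla_xf,\nabla_xg$ are Lipschitz in $y$ with constants $L_{fx}$ and $L_{gx}>0$. For $\lambda>\rho_f/\mu$, Assumption 2.1 then holds with

$$\mu_y=\lambda\mu-\rho_f,\qquad \mu_z=\lambda\mu,\qquad C_y=\frac{L_{fx}+\lambda L_{gx}}{\mu_y},\qquad C_z=\frac{L_{gx}}\mu .$$

These are the conversion constants of [1]. Under Assumptions 4.5 and 4.7 of that paper, its Lemma 4.6 gives $\zeta=C_{\rm br}/\lambda$ for large $\lambda$, with $C_{\rm br}$ independent of $\lambda$.

**Notation.** The inner gaps are $H_y=\phi-\min_y\phi$ and $H_z=\psi-\min_z\psi$. We write $H=H_y+H_z$ and $V=F(x)-F(x^*)+H$.

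**Definition 2.3 (Tracking error).** For a trajectory $(x,y,z)$, let $\dot w=-\nabla F(w)$ with $w(0)=x(0)$, and set

$$\mathrm{Err}(T)=\sup_{0\le t\le T}\|x(t)-w(t)\|,\qquad R^2=\|x(0)-x^*\|^2+V(0),\qquad \Lambda=\min\{T,1/\mu_F\}.$$

## 3 Unified Framework for Trajectory Tracking

### 3.1 Coupled Flows and the Tracking Exponent

We consider solutions on $[0,T]$ of

$$\dot x=-\nabla_x\phi(x,y)+\nabla_x\psi(x,z),\qquad \dot y=-\delta\nabla_y\phi(x,y),\qquad \dot z=-\eta\nabla_z\psi(x,z).\tag{1}$$

Define

$$a=\frac{C_y^2}{\delta},\qquad b=\frac{C_z^2}{\eta},\qquad K=\frac{1+a}{1-b},\qquad p=\frac{2\sqrt K}{1+K},\tag{2}$$

with $a=0$ for (P1). We call $1/(a+b)$ the *separation*. The minimax threshold of [1] is $b=4/5$, and its symmetric bilevel thresholds are $(a,b)=(2,1/2)$.

**Assumption 3.1.** For fixed constants $\bar K>1$ and $\omega>0$, we have $b<1$, $K\le\bar K$, and $\mu_yC_y^2,\ \mu_zC_z^2\ge\omega$.

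This assumption is preserved when $\delta$ or $\eta$ increases. For (P2) with $\lambda\ge1$, one can take $\omega=L_{gx}^2/\mu$.

Below, $c$ and $M$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $(\bar K,\omega)$, as do the constants in $\asymp$. Put

$$m=1+\frac{a-b}2,\qquad j=\sqrt{(1+a)(1-b)},\qquad A=\frac{a+b}{2(m-j)}=\frac{\sqrt K+1}{\sqrt K-1}>1.$$

Then $p=j/m$, and

$$m,j\asymp1,\qquad 1-p\asymp(a+b)^2\asymp A^{-2},\qquad \min\{\delta\mu_y,\eta\mu_z\}\ge\frac{\omega}{a+b}\ge cA.\tag{3}$$

### 3.2 A Time-Weighted Lyapunov Toolkit

Both lemmas hold under Assumptions 2.1, 2.2 and 3.1. The first identifies $A$ as the right weight for the inner gaps.

**Lemma 3.2.** Along (1),

$$\dot V\le-c\big(\|\dot x\|^2+\|\nabla F(x)\|^2+AH\big)+M\zeta^2,\tag{4}$$

$$\frac{d}{dt}\big(\Phi(x)+AH\big)\le-\frac{\|\nabla\Phi(x)+j\dot x\|^2}{2(m-j)}.\tag{5}$$

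Inequality (5) completes a square in the derivative of

$$\frac j2(1+t)^{p-1}\|x-x^*\|^2+\frac1p(1+t)^p\big(F(x)-F(x^*)+AH\big).$$

This controls the position of the trajectory, and a variant controls its length.

**Lemma 3.3.** Let $\Lambda\ge2$ and $N^2=R^2\Lambda^{1-p}+\zeta^2\Lambda^2$. Then

$$\|x(t)-x^*\|^2+(1+t)V(t)\le MN^2\qquad(0\le t\le\Lambda).$$

If $\Lambda^{1-p}\le2$, then also $\int_0^\Lambda\|\dot x\|\,dt\le MN\sqrt{\log\Lambda}$.

## 4 Main Results

One upper bound covers all three problems.

**Theorem 4.1.** Under Assumptions 2.1, 2.2 and 3.1, if $\Lambda\ge2$, then

$$\mathrm{Err}(T)\le M\Big(R\sqrt{\Lambda^{1-p}-1}+\zeta\Lambda\Big).$$

Unlike the bounds in [1], this one uses the initial distance to $x^*$ and the constant $\omega$. It is proved in Appendix A.

The lower bounds come from one construction, carried out in Appendix B.

- **S1.** Choose an outward spiral, and build planar inner solution maps that turn around a small circle as $x$ follows it.
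- **S2.** Solve the inner dynamics along the spiral, and read off the outer gradient that makes it an exact solution of (1).
- **S3.** Extend these gradients to a smooth convex function whose own gradient flow stays in the unit ball.

### 4.1 Minimax and Min–Min–Max

**Theorem 4.2.** There are $c,\Lambda_*>0$, depending only on $(\bar K,\omega)$, with the following property. Fix (P1) or (P3), inner constants and time scales satisfying Assumption 3.1, and $T,\mu_F$ with $\Lambda\ge\Lambda_*$. Then some finite-dimensional $C^\infty$ instance satisfying Assumptions 2.1 and 2.2 has a trajectory with

$$\mathrm{Err}(T)\ge cR\sqrt{\Lambda^{1-p}-1}>0.$$

The inner variables are two-dimensional and $\nabla F$ is $1$-Lipschitz. The full Hessians of $\phi$ and $\psi$ are bounded independently of $T$ and $\mu_F$.

For minimax, the exponent is $p=2\sqrt{\eta(\eta-C_z^2)}/(2\eta-C_z^2)$, which is less than one for every finite $\eta>C_z^2$. At fixed time scales, the worst-case error therefore has order $RT^{(1-p)/2}$ for convex $F$ as $T\to\infty$. Over all times, it has order $R\mu_F^{-(1-p)/2}$ as $\mu_F\downarrow0$.

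### 4.2 Bilevel

In (P2) both trackers use the same function $g$, so their lags partly cancel. Unequal time scales leave a drift that no penalty removes.

**Theorem 4.3.** Let $\mu,C>0$ and $\lambda\ge1$. Set $\mu_y=\mu_z=\lambda\mu$, $C_y=C_z=C$ and $\omega=\mu C^2$. Suppose Assumption 3.1 holds and $\delta\ne\eta$, and put

$$p'=\frac{2\sqrt{1+a-b}}{2+a-b}<1.$$

There are $c,\Lambda_*>0$, depending only on $(\bar K,\omega,\eta/\delta)$, such that whenever $\Lambda\ge\Lambda_*$, some finite-dimensional $C^\infty$ instance of (P2) satisfying Assumptions 2.1 and 2.2 has a trajectory with

$$\mathrm{Err}(T)\ge cR\sqrt{\Lambda^{1-p'}-1}>0.$$

In this instance $f(x,y)=F(x)$, so $\zeta=0$. The Hessians of $f$ and $g$ are bounded independently of $\lambda$, $T$ and $\mu_F$.

In particular, the uniform-in-time bound of [1, Theorem G.3] has no dimension-free analogue for merely convex $F$, even without penalty bias.

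### 4.3 The Required Separation

**Corollary 4.4.** Let Assumption 3.1 hold, and let $0<\varepsilon\le1$ and $\Lambda\ge\max\{2,\Lambda_*\}$. If

$$a+b\le c\varepsilon/\sqrt{\log\Lambda},$$

then $\mathrm{Err}(T)\le\varepsilon R+M\zeta\Lambda$ for every instance satisfying Assumptions 2.1 and 2.2.

Conversely, suppose this guarantee holds for all instances with the parameters of Theorem 4.2, or of Theorem 4.3. Then $a+b\le M\varepsilon/\sqrt{\log\Lambda}$, where in the second case $M$ also depends on $\eta/\delta$.

*Proof.* Apply the theorems with $\xi=(1-p)\log\Lambda\asymp(a+b)^2\log\Lambda$. Use $e^\xi-1\ge\xi$, and $e^\xi-1\le2\xi$ for $\xi\le1$. For a fixed ratio $\eta/\delta\ne1$, we also have $1-p'\asymp(a-b)^2\asymp(a+b)^2$. ∎

## 5 Conclusion

Stationarity needs only constant separation [1]. Under our assumptions, following the ideal trajectory of a convex objective needs separation of order $\sqrt{\log\Lambda}/\varepsilon$, and for (P1) and (P3) the whole error curve is determined up to constants.

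For (P2), our lower bound excludes $\delta=\eta$, and at fixed separation the exponents $p$ and $p'$ differ. We also do not bound the outer dimension of the examples.

## Appendix A: Upper Bound

Normalize $x^*=0$ and $F(0)=0$, and write $v=\dot x$. Let $y_\phi(x)$ minimize $\phi(x,\cdot)$, and set

$$l_y=\|y-y_\phi(x)\|,\qquad r_y=\nabla_y\phi(x,y),\qquad D_y=\nabla_x\phi(x,y)-\nabla_x\phi(x,y_\phi(x)).$$

Define $l_z,r_z,D_z$ from $\psi$ in the same way. Danskin's theorem gives $\nabla_xH_y=D_y$, so

$$v=-\nabla\Phi-D_y+D_z,\qquad \dot H_y=\langle D_y,v\rangle-\delta\|r_y\|^2.\tag{6}$$

Assumption 2.1 gives

$$\|D_y\|\le\mu_yC_yl_y\le C_y\|r_y\|,\qquad \frac{\mu_y}2l_y^2\le H_y\le\frac{\|r_y\|^2}{2\mu_y}.\tag{7}$$

The corresponding statements hold for $z$.

### A.1 Proof of Lemma 3.2

Let $\mathcal D=\delta\|r_y\|^2+\eta\|r_z\|^2$. Then $\|D_y\|^2\le a\mathcal D$ and $\|D_z\|^2\le b\mathcal D$. By (6),

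$$\dot V\le\langle2D_z-v,v\rangle-\mathcal D+\zeta\|v\|\le-(1-\sqrt b)(\|v\|^2+\mathcal D)+\zeta\|v\|.$$

Here $1-\sqrt b\ge1/(2\bar K)$. Moreover $\|\nabla F\|^2\le M(\|v\|^2+\mathcal D+\zeta^2)$ by (6), and $\mathcal D\ge cAH$ by (3) and (7). Young's inequality now gives (4).

Next,

$$\dot H_y\le\langle D_y,v\rangle-\frac{\|D_y\|^2}a=\frac a4\|v\|^2-\frac1a\Big\|D_y-\frac a2v\Big\|^2,$$

and likewise for $z$ with $b$. Since $(D_y-\frac a2v)-(D_z-\frac b2v)=-(\nabla\Phi+mv)$, Cauchy–Schwarz gives

$$(a+b)\dot H\le\frac{(a+b)^2}4\|v\|^2-\|\nabla\Phi+mv\|^2=-\|\nabla\Phi+jv\|^2-2(m-j)\langle\nabla\Phi,v\rangle.$$

Dividing by $2(m-j)$ proves (5). ∎

### A.2 Proof of Lemma 3.3

For $\theta\in\{\frac12,1\}$, put

$$B=\theta+\frac{m-j}j,\qquad \kappa=1-\frac\theta B,\qquad \tau=1+t,\qquad \mathcal E=\tau^{-\kappa}\Big(\frac j2\|x\|^2+B\tau(F+AH)\Big).$$

Then $B\asymp1$, $1-\kappa\ge c$ and $B/(m-j)=1/(\kappa j)$.

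Write $\xi=\nabla\Phi+jv$. Convexity gives $j\langle x,v\rangle\le\langle x,\xi\rangle-F+\zeta\|x\|$. With (5), this yields

$$\tau^\kappa\dot{\mathcal E}\le-\frac{\tau}{2\kappa j}\Big\|\xi-\frac{\kappa j}\tau x\Big\|^2-(1-\theta)F+AH+\zeta\|x\|+B\zeta\tau\|v\|.\tag{8}$$

Let $Q^2=R^2+\zeta^2\Lambda^{2-\kappa}$. Integrating (4) gives

$$\sup_{[0,\Lambda]}V+\int_0^\Lambda(\|v\|^2+AH)\,dt\le MQ^2.\tag{9}$$

Hence $\|x\|^2\le MQ^2$ on $[0,1]$, and $\mathcal E(t_0)\le MQ^2$ for some $t_0\in[0,1]$. Set $\bar{\mathcal E}=Q^2+\sup_{[t_0,\Lambda]}\mathcal E$. On all of $[0,\Lambda]$ we then have

$$\|x\|^2+\tau V\le M\bar{\mathcal E}\tau^\kappa.\tag{10}$$

Multiply (4) by $\tau^{2-\kappa}$ and integrate by parts. By (10), this gives $\int_0^\Lambda\tau^{2-\kappa}\|v\|^2dt\le M\Lambda\bar{\mathcal E}$. Cauchy–Schwarz and (10) then give

$$\zeta\int_0^\Lambda\big(\tau^{-\kappa}\|x\|+\tau^{1-\kappa}\|v\|\big)dt\le M\zeta\Lambda^{1-\kappa/2}\bar{\mathcal E}^{1/2}\le MQ\bar{\mathcal E}^{1/2}.$$

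Integrating (8) from $t_0$ yields $\bar{\mathcal E}\le MQ^2+MQ\bar{\mathcal E}^{1/2}$. Therefore

$$\bar{\mathcal E}\le MQ^2,\qquad (1-\theta)\int_0^\Lambda\tau^{-\kappa}F\,dt\le MQ^2.$$

For $\theta=1$ we have $\kappa=1-p$, and (10) is the first claim.

For $\theta=\frac12$ we have $\kappa\le2(1-p)$. If $\Lambda^{1-p}\le2$, the last display and (9) give $\int_0^\Lambda V\,dt\le MN^2$. Multiplying (4) by $\tau$ and integrating gives $\int_0^\Lambda\tau\|v\|^2dt\le MN^2$. Cauchy–Schwarz proves the second claim. ∎

### A.3 Proof of Theorem 4.1

Note that $\mu_F\le\frac12$ and $\|\nabla F\|^2\ge2\mu_FF$. By (3) and (4), we can choose $\mu'=c_1\mu_F$, with $c_1\le1$ depending only on $(\bar K,\omega)$, so that

$$\mu'\le\tfrac12\min\{\delta\mu_y,\eta\mu_z\},\qquad \dot V\le-\mu'V-c\|v\|^2+M\zeta^2.$$

If $\Lambda<t\le T$, then $\Lambda=1/\mu_F$, and Lemma 3.3 gives

$$V(t)+c\int_\Lambda^te^{-\mu'(t-t')}\|v\|^2dt'\le V(\Lambda)+M\zeta^2\Lambda\le MN^2/\Lambda.\tag{11}$$

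For these times $\|x\|^2\le2\Lambda V$. Thus $\|x\|\le MN$ on all of $[0,T]$. Since $\|w\|\le R$, the theorem follows when $\Lambda^{1-p}>2$.

Suppose now that $\Lambda^{1-p}\le2$. Fix $t\le T$ and write $\mathcal I[u]=\int_0^te^{-\mu'(t-t')}u(t')\,dt'$. Lemma 3.3, (11) and Cauchy–Schwarz give

$$\mathcal I[\|v\|]\le MN\sqrt{\log\Lambda}.$$

The map $y_\phi$ is $C_y$-Lipschitz. Indeed, for $y_i=y_\phi(x_i)$,

$$\mu_y\|y_1-y_2\|^2\le\phi(x_1,y_2)-\phi(x_1,y_1)+\phi(x_2,y_1)-\phi(x_2,y_2)\le\mu_yC_y\|y_1-y_2\|\|x_1-x_2\|.$$

Hence $\dot l_y\le-\delta\mu_yl_y+C_y\|v\|$ almost everywhere. Integrating with the exponential weight and using (7) gives

$$\mathcal I[\|D_y\|]\le2a\big(l_y(0)/C_y+\mathcal I[\|v\|]\big)\le MaN\sqrt{\log\Lambda},$$

because $l_y(0)/C_y\le R\sqrt{2/\omega}$. The same bound holds for $D_z$ with $b$.

Finally, strong monotonicity of $\nabla F$ gives

$$\frac d{dt}\|x-w\|\le-\mu'\|x-w\|+\zeta+\|D_y\|+\|D_z\|$$

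almost everywhere. Therefore

$$\|x(t)-w(t)\|\le M\zeta\Lambda+M(a+b)\sqrt{\log\Lambda}\,(R+\zeta\Lambda).$$

By (3), $(a+b)^2\log\Lambda\le M(\Lambda^{1-p}-1)\le M$, which completes the proof. ∎

## Appendix B: Lower Bounds

We prove Theorems 4.2 and 4.3 together. We first take $x\in L^2(\mathbb R)$ and pass to finite dimension at the end. Each tracker is assigned one of two maps $S_\pm$, constructed below.

| Case | $y$ uses | $z$ uses | $\sigma_+$ | $\sigma_-$ |
|---|---|---|---|---|
| Theorem 4.2 | $S_-$ | $S_+$ | $1-b$ | $1+a$ |
| Theorem 4.3, $a>b$ | $S_-$ | $S_-$ | $1$ | $1+a-b$ |
| Theorem 4.3, $a<b$ | $S_+$ | $S_+$ | $1+a-b$ | $1$ |

In this appendix, set

$$j=\sqrt{\sigma_+\sigma_-},\qquad A=\frac{\sqrt{\sigma_-}+\sqrt{\sigma_+}}{\sqrt{\sigma_-}-\sqrt{\sigma_+}},\qquad \beta=A^{-2},\qquad p=\frac{1-\beta}{1+\beta}.$$

In the first case these agree with Section 3. In the other cases $p$ equals $p'$, and constants may also depend on $\eta/\delta$. In all cases

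$$j\asymp1,\qquad (a+b)A\le M,\qquad \sigma_\pm(A\pm1)=j(A\mp1).\tag{12}$$

The construction has a length parameter $Z\ge1$ and a small parameter $\alpha>0$. All constants are independent of $Z$. They are also independent of $\alpha$ until $\alpha$ is fixed in B.5.

### B.1 The Spiral

Let $u(s)\in L^2(\mathbb R)$ be the unit vector proportional to $\xi\mapsto\exp(2\beta(\xi+s)-e^{\xi+s})$. These vectors are translates of a Schwartz function, so $u$ is smooth. A gamma integral gives

$$\langle u(s),u(s+\tau)\rangle=\Sigma(\tau):=\cosh(\tau/2)^{-4\beta}.$$

Since $\|u^{(i)}\|^2=|\Sigma^{(2i)}(0)|$, we have $\|u'\|^2=\beta$ and $\|u''\|^2,\|u'''\|^2\le M\beta$. Thus $\tilde u=Au'$ is a unit vector orthogonal to $u$, and

$$\langle A\tilde u(s),u(s+\tau)\rangle=2\tanh(\tau/2)\,\Sigma(\tau).\tag{13}$$

Writing $\bar\tau=\min\{|\tau|,1\}$, we also have

$$c\beta\bar\tau^2\le1-\Sigma(\tau)\le\min\{1,2\beta|\tau|\}.\tag{14}$$

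Define

$$r(s)=e^{\beta s},\qquad X(s)=r(s)u(s),\qquad n_\pm=\frac{\tilde u\pm u}{\sqrt2}.$$

Then $X'=r\beta(u+A\tilde u)$. On $[-1,Z+1]$,

$$\|X'\|\asymp\frac rA,\qquad \|X''\|,\|X'''\|\le\frac{Mr}A,\qquad \|n_\pm'\|,\|n_\pm''\|\le M,\qquad \|X(s)-X(s+\tau)\|\ge\frac{c\bar\tau}A.\tag{15}$$

### B.2 [S1: Inner Problems]

Put $\rho=\alpha^3/A$ and $\nu(s)=1-\alpha^2/r(s)$. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma B.1.** Let $\alpha$ be small and $n\in\{n_+,n_-\}$. There is a $1$-Lipschitz map $S:L^2(\mathbb R)\to\mathbb C$ with $|S|\le\rho$ and $M/\rho$-Lipschitz derivative such that, for $0\le s\le Z$,

$$S(X(s))=\rho e^{i\vartheta(s)},\qquad DS(X(s))=i\nu e^{i\vartheta(s)}\langle n,\cdot\rangle,\qquad\text{where}\quad \rho\vartheta(s)=\int_0^s\nu\langle n,X'\rangle.$$

*Proof.* Suppose $\|x-X(s_0)\|<3\rho$ for some $s_0\in[0,Z]$. By (15), all $s\in[-1,Z+1]$ with $\|x-X(s)\|<3\rho$ lie in an interval $|s-s_0|\le M\alpha^3$. On that interval $\|x-X(s)\|\le M\alpha^3r/A$, so

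$$\partial_s^2\,\tfrac12\|x-X(s)\|^2=\|X'\|^2-\langle x-X,X''\rangle\ge cr^2/A^2.$$

The nearest parameter $s(x)\in[-1,Z+1]$ is therefore unique and smooth, with $\nabla s=X'/(\|X'\|^2-\langle x-X,X''\rangle)$. It follows that $\|\nabla s\|\le MA/r$ and $\|\nabla^2s\|\le MA^2/r^2$.

Set $\Theta(x)=\rho\vartheta(s)+\langle\nu n,x-X\rangle$, evaluated at $s=s(x)$. Then

$$\nabla\Theta=\nu n+\langle(\nu n)',x-X\rangle\nabla s,\qquad \|\nabla\Theta\|\le\nu+M\alpha^3/r\le1,\qquad \|\nabla^2\Theta\|\le MA.$$

Let $\varpi(x)=\operatorname{dist}(x,X([0,Z]))^2/(4\rho^2)$ and $\chi=(1-\varpi)_+^2$. The nearest point on this arc is obtained by clamping $s(x)$ to $[0,Z]$, so it is locally $M$-Lipschitz in $x$. Hence $\nabla\chi$ is $M/\rho^2$-Lipschitz.

Define $S=\rho\chi e^{i\Theta/\rho}$, extended by zero. Where $\varpi\le1$,

$$\|DS\|^2\le\chi^2+\rho^2\|\nabla\chi\|^2=(1-\varpi)^4+4\varpi(1-\varpi)^2=(1-\varpi^2)^2\le1.$$

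The product rule gives the Lipschitz bound on $DS$. On the arc, $\chi=1$, $\nabla\chi=0$ and $\nabla\Theta=\nu n$, which gives the stated values. ∎

Call the two resulting maps $S_\pm$. We next turn them into inner objectives with bounded curvature. Fix smooth functions $\pi_1,\pi_2$ on $\mathbb R$ such that:

- $\pi_1(t)=t$ on $[-3,3]$, $0\le\pi_1'\le1$, and $\pi_1'$ has compact support;
- $\pi_2=0$ on $[-2,2]$, $\pi_2''\ge|\pi_1''|$, and $\pi_2''$ has compact support.

Define

$$\Gamma_S(x,y)=\frac{|y|^2+|S(x)|^2}2+\sum_{i=1}^2\Big(\rho^2\pi_2(y_i/\rho)-\rho\,\pi_1(y_i/\rho)S_i(x)\Big).$$

Because $|S|\le\rho$, this function is $1$-strongly convex in $y$. It equals $\frac12|y-S(x)|^2$ for $|y|\le2\rho$, so its minimum in $y$ is zero. Its gradient $\nabla_x\Gamma_S=DS^\top(S-\rho\pi_1(y/\rho))$ is $1$-Lipschitz in $y$. Its full gradient is $M$-Lipschitz by Lemma B.1.

With the maps assigned in the table, put

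$$H_y=\mu_yC_y^2\,\Gamma_S(x,y/C_y),\qquad H_z=\mu_zC_z^2\,\Gamma_S(x,z/C_z).$$

For Theorem 4.2, take $\phi=H_y$ and $\psi=H_z-F$. For Theorem 4.3, take $f=F$ and $g=\mu C^2\Gamma_S(x,y/C)$. For any $C^1$ function $F$, Assumption 2.1 holds and $\Phi=F$. It remains to choose $F$.

### B.3 [S2: Inner Dynamics]

Define $h$ by $h(0)=1$ and $h'/h=-(1+\alpha/r)$. The function $\ell=rh$ is decreasing, and $h\le\ell\le1$ on $[0,Z]$. Prescribe

$$x(t)=X(s(t)),\qquad \dot s=\alpha^5h/r,\qquad s(0)=0,$$

until the time $T_Z$ at which $s=Z$. Primes continue to denote derivatives in $s$. The velocity is

$$\dot x=v_+n_++v_-n_-,\qquad v_\pm=\alpha^5\beta h(A\pm1)/\sqrt2.$$

Consider the $y$-tracker, with its assigned $S$, $n$ and $v_n=\langle\dot x,n\rangle$. Let $\bar y=y/C_y$ and $k=\delta\mu_y\ge c$. While $|\bar y|\le2\rho$, its equation is $\dot{\bar y}=k(S-\bar y)$. The substitution

$$S-\bar y=\frac{\nu v_n}k(1+q)\,ie^{i\vartheta}\tag{16}$$

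turns this into

$$\dot q=-(k+\Omega)q-\Omega,\qquad \Omega=\dot s\,(\log\nu h)'+i\nu v_n/\rho.$$

Here $|\Omega|+|\Omega'|\le M\alpha^2h\le M\alpha^2/r$ and $\dot s+|(\dot s)'|\le M\alpha^5$.

Choose the initial condition $q(0)=-\Omega(0)/(k+\Omega(0))$, so that $q'(0)=0$. We have

$$\frac d{dt}(rq)=-(k+\Omega-\beta\dot s)\,rq-r\Omega,$$

$$\frac d{dt}(rq')=-\big(k+\Omega+(\dot s)'-\beta\dot s\big)\,rq'-r\Omega'(1+q).$$

For small $\alpha$, both damping coefficients have real part at least $k/2$. Variation of constants gives $|q|+|q'|\le M\alpha^2/r$. In particular $|S-\bar y|\le M\alpha^5/A\le\rho$, so the linear equation applies throughout.

By Lemma B.1 and (16),

$$D_y=\nabla_xH_y=a\nu^2(1+\operatorname{Re}q)\,v_nn.$$

The same calculation applies to $z$, with $b$ in place of $a$. The outer gradient required by (6) is therefore

$$-\dot x-D_y+D_z=-\sum_\pm(\sigma_\pm+e_\pm)v_\pm n_\pm,\qquad |e_\pm|+|e_\pm'|\le M(a+b)\alpha^2/r.$$

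By (12), this equals $j\beta\alpha^5G(s)$, where

$$G=h\,(m_1u-m_2A\tilde u),\qquad |m_i-1|+|m_i'|\le M\alpha^2/r\quad(i=1,2).\tag{17}$$

### B.4 [S3: The Convex Outer Objective]

We recall the interpolation criterion of [13, 14], with a short proof.

**Lemma B.2.** Let $(x_i,P_i,G_i)$ be a bounded family of points, values and vectors in a Hilbert space. Suppose that for all $i,l$,

$$P_l-P_i-\langle G_i,x_l-x_i\rangle\ge\frac1{2L}\|G_i-G_l\|^2.\tag{18}$$

Then some convex function with $L$-Lipschitz gradient has value $P_i$ and gradient $G_i$ at each $x_i$.

*Proof.* Let $U(x)=\sup_i\{P_i+\langle G_i,x-x_i\rangle+\|G_i\|^2/(2L)\}$. By (18), at $x_l-G_l/L$ the supremum is attained by $i=l$. So $U$ has value $P_l-\|G_l\|^2/(2L)$ and subgradient $G_l$ there. The Moreau envelope $\min_{x'}\{U(x')+\frac L2\|x-x'\|^2\}$ has the required properties. ∎

**Values along the spiral.** Define $P$ and $\Psi$ on $[0,Z]$ by

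$$P'=\langle G,X'\rangle=\ell(\beta m_1-m_2),\qquad \Psi=\langle G,X\rangle-P=\ell m_1-P,\qquad \Psi(Z)=\alpha\ell(Z).$$

By (17),

$$\Psi'=-\ell\big(\alpha m_1/r+m_1-m_2-m_1'\big)=-\alpha h\,(1+O(\alpha)).$$

Since $h\le-h'\le2h$, integration gives

$$c\alpha\big(h(s)+\ell(Z)\big)\le\Psi(s)\le3\alpha\ell(s),\qquad P(s)\ge\ell(s)/2.\tag{19}$$

Consequently

$$(P/r)'=-hm_2+\beta\Psi/r,\qquad (P/r)''=h\,(1+O(\alpha)).\tag{20}$$

**Pairs on the spiral.** Let $s$ and $\hat s=s+\tau$ lie in $[0,Z]$, and put $s_0=\min\{s,\hat s\}$. By (13), the convexity gap is

$$\begin{aligned}\Delta&:=P(\hat s)-P(s)-\langle G(s),X(\hat s)-X(s)\rangle\\&=P(\hat s)+\Psi(s)-r(\hat s)h(s)\Sigma(\tau)\big[m_1(s)-2m_2(s)\tanh(\tau/2)\big].\end{aligned}$$

We claim that

$$\Delta\ge c\alpha\mathcal Q,\qquad \mathcal Q:=\bar\tau^2\big(h(s_0)+\ell(Z)\big).\tag{21}$$

If the square bracket is nonpositive, then $\tau>0$ and $\Delta\ge\Psi(s)$, so (19) proves the claim.

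Otherwise $\tau<3/2$, because $2\tanh(3/4)>5/4$. Set $J(\xi)=(P(\xi)+\Psi(s))/r(\xi)$. By (20),

$$J(s)=h(s)m_1(s),\qquad J'(s)=-h(s)m_2(s),\qquad J''\ge(1-M\alpha)h.$$

Use $\Sigma\le1$, the inequality $2\tanh(\tau/2)\ge\tau-\tau_+^3/12$, and Taylor's formula. They give

$$\frac{\Delta}{r(\hat s)}\ge(1-M\alpha)\int_{s_0}^{s_0+|\tau|}|\hat s-\xi|\,h(\xi)\,d\xi-\frac{h(s)m_2(s)\tau_+^3}{12}.$$

There are two subcases.

- If $0\le\tau<3/2$, the integral is at least $(1-M\alpha)h(s)(e^{-\tau}-1+\tau)\ge(1-M\alpha)h(s)\tau^2/4$. The subtracted term is at most $(1+M\alpha)h(s)\tau^2/8$.
- If $\tau<0$, nothing is subtracted. The integral over $[\hat s,\hat s+\bar\tau]$ is at least $ch(\hat s)\bar\tau^2$.

In both subcases $\Delta\ge c\ell(s_0)\bar\tau^2$. This proves (21), since $\ell(s_0)\ge\max\{h(s_0),\ell(Z)\}$.

**Adding a minimizer and strong convexity.** Put

$$x^*=u(Z+2),\qquad d^2=e^{2\beta Z}-1,\qquad \mu_0=\alpha^2\ell(Z)/d^2.$$

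By (13), $\langle G(s),x^*\rangle\le0$ on $[0,Z]$. Also $d^2\ge2\beta Z$ and $d^2\ge c\beta r(Z)^2$. Together with (14) and (15), these give

$$\|X(s)-X(\hat s)\|^2\le M\bar\tau^2d^2,\qquad \|X(s)-x^*\|^2\le Md^2,\qquad \|X(s)\|^2-1\le d^2.\tag{22}$$

We apply Lemma B.2 to the data

$$\Big(X(s),\ \ P(s)-\frac{\mu_0}2\|X(s)-x^*\|^2,\ \ G(s)-\mu_0(X(s)-x^*)\Big),\qquad 0\le s\le Z,$$

together with $(0,0,0)$ and $(x^*,0,0)$. Condition (18) is trivial between these last two points.

For two points on the spiral, the left side of (18) is

$$\Delta-\frac{\mu_0}2\|X(s)-X(\hat s)\|^2\ge(c\alpha-M\alpha^2)\mathcal Q.$$

For $X(s)$ and a point $x_\circ\in\{0,x^*\}$, the two orders give

$$P-\frac{\mu_0}2\|X-x^*\|^2\qquad\text{and}\qquad\Psi-\langle G,x_\circ\rangle-\frac{\mu_0}2\big(\|X-x_\circ\|^2-\|x_\circ-x^*\|^2\big).$$

By (19) and (22), both are at least $(c\alpha-M\alpha^2)\mathcal Q$, where now $\mathcal Q=h(s)+\ell(Z)$.

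In every case, the squared difference of the prescribed gradients is at most $M\mathcal Q/\beta$. This follows from $\|G\|+\|G'\|\le MAh$, $h\le1$, $\beta\mu_0\le\alpha^2$ and (22). Thus (18) holds with $1/(2L)=\alpha^2\beta$ when $\alpha$ is small.

Let $F_0$ be the resulting convex function. It is minimized at both $0$ and $x^*$. Define

$$F(x)=j\beta\alpha^5\Big(F_0(x)+\frac{\mu_0}2\|x-x^*\|^2\Big).$$

This function has minimizer $x^*$, strong-convexity modulus $\mu_Z=j\beta\alpha^5\mu_0$, and $1$-Lipschitz gradient for small $\alpha$. Moreover $\nabla F(X(s))=j\beta\alpha^5G(s)$. Hence the trajectory of B.3 solves (1) exactly on $[0,T_Z]$. The vector field is globally Lipschitz, so this solution is unique and extends to all times.

### B.5 Proof of Theorems 4.2 and 4.3

Fix $\alpha$ small enough for all the preceding steps.

**The tracking error.** Since $0$ minimizes $F_0$ and $\|x^*\|=1$, the ideal flow satisfies

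$$\tfrac12\tfrac d{dt}\|w\|^2\le-\mu_Z\langle w,w-x^*\rangle\le\mu_Z\|w\|(1-\|w\|).$$

It starts on the unit sphere, so it stays in the unit ball. In contrast, $\|x(T_Z)\|=e^{\beta Z}$.

Put $Y=\min\{Z,1/\beta\}\ge1$. By (14), $\|x(0)-x^*\|^2\le M\beta Y$. By (16), $H_y(0)\le Mav_n(0)^2/k\le M\beta$, and likewise for $z$. Also $F(x(0))-F(x^*)\le M\beta$. Hence $R^2\le M\beta Y$, and

$$\mathrm{Err}(T_Z)^2\ge(e^{\beta Z}-1)^2=d^2\tanh(\beta Z/2)\ge cd^2\beta Y\ge cR^2d^2.\tag{23}$$

**Choice of $Z$.** We have $r(Z)/h(Z)\le e^{(1+\beta)Z+Y}$, and

$$T_Z=\alpha^{-5}\int_0^Z\frac rh\le\alpha^{-5}\frac{r(Z)}{h(Z)},\qquad \frac1{\mu_Z}=\frac1{j\alpha^7}\,\frac{r(Z)}{h(Z)}\,\frac{1-e^{-2\beta Z}}\beta.$$

The last factor is at most $2Y$. Therefore, for a constant $M_1\ge1$,

$$\max\{T_Z,1/\mu_Z\}\le M_1e^{(1+\beta)Z+2Y}.$$

For $\Lambda\ge\Lambda_*:=M_1e^4$, choose $Z\ge1$ so that the right side equals $\Lambda$. Then $T_Z\le T$ and $\mu_Z\ge\mu_F$. Since $1-p=2\beta/(1+\beta)$,

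$$(1-p)\log\Lambda\le2\beta Z+M\min\{\beta Z,1\}.$$

Considering $\beta Z\le1$ and $\beta Z>1$ separately gives $\Lambda^{1-p}-1\le Md^2$. With (23), this is the claimed lower bound.

**Finite dimension and smoothness.** Take increasing finite-dimensional subspaces of $L^2(\mathbb R)$ that contain $x(0)$ and $x^*$ and have dense union. Restricting $F$ and $S_\pm$ to them preserves $R$ and all convexity and Lipschitz bounds.

The restricted outer vector fields are orthogonal projections of the original ones. The projections converge to the identity uniformly on the compact sets $\dot x([0,T])$ and $\dot w([0,T])$. By Grönwall's inequality, both restricted flows converge uniformly on $[0,T]$ to the original flows. Fix a subspace in which the lower bound holds with $c/2$ in place of $c$.

In this subspace, mollify $F$ and $S_\pm$, and form $\Gamma_S$ from the mollified maps. This preserves $|S|\le\rho$ and all convexity and Lipschitz bounds. As the mollification radius tends to zero, the vector fields converge uniformly, and so do the trajectories on $[0,T]$. The minimizer converges because $\mu_Z>0$, and hence so does $R$. A small enough radius gives a finite-dimensional $C^\infty$ instance that satisfies the lower bound with $c/4$. ∎
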